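# When Do Instantiation Termination Proofs for E-matching Compose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program verifier hands its SMT solver many axiomatisations at once, but the absence of matching loops is proved for one axiomatisation at a time. We ask whether such proofs compose when the axiomatisations have no symbol in common. We work in the operational model of Ge, Garcia and Summers, with traces stopping at the first inconsistency and with inputs that may contain arbitrary uninterpreted symbols.

The proofs do not always compose. A single equation-free axiom, which alone makes only quadratically many instantiations, has a matching loop next to the set axioms that those authors proved terminating. These set axioms are in fact a universal test: an axiomatisation terminates next to them exactly when it has a property we call *robustness*, and robustness does compose. Termination implies robustness in two cases: when the constant-free axioms can derive an equality between input terms, and when nested quantifiers are absent or guarded only by trigger atoms. In the first case, polynomial bounds on instantiations compose too. In the second they can become doubly exponential, and no worse. In general, robustness of a terminating axiom is undecidable. For terminating axiomatisations without constants, we characterise exactly which disjoint unions terminate.

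## 1 Introduction

SMT-based verifiers describe sets, sequences, heaps and user-defined functions by quantified axioms. The solver instantiates these by *E-matching* [3]: an axiom is used when terms of the shape given by its *triggers* are known, modulo the current equalities. Poorly chosen triggers cause *matching loops*, in which instantiations enable further instantiations forever.

Ge, Garcia and Summers [5] give an operational semantics in which matching loops can be ruled out for all inputs and all solver choices. They use it to prove termination of a set axiomatisation derived from those of Dafny and Viper, which we call $\mathsf{SET}$.

Such an axiomatisation is rarely used alone. This raises a question: *if two axiomatisations each terminate, and they share no function or predicate symbol, does their union terminate?* One might expect so, since neither writes a symbol that the other's triggers mention. However, they share equality, and practitioners report that unrelated changes can greatly alter a solver's behaviour [8].

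We answer the question in the model of [5], under the conventions of Sec. 3. Our results are the following.

1. Termination is not preserved by disjoint unions (Example 1). It is undecidable whether a given terminating axiom still terminates next to $\mathsf{SET}$ (Theorem 5).
2. We identify the property that composes. An axiomatisation is *robust* if it terminates even when input terms may be equated during the run. Robustness is preserved by disjoint unions (Theorem 1), and it is equivalent to termination next to $\mathsf{SET}$ (Theorem 6).
3. Termination implies robustness if the constant-free axioms can themselves equate two input terms, as an extensionality axiom does (Theorem 3). It also does so if nested quantifiers are guarded only by trigger atoms (Theorem 4). In the first case polynomial costs remain polynomial. In the second they become at most doubly exponential, and this bound is attained.
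4. For terminating axiomatisations without constants, a disjoint union diverges exactly when one component can equate input terms and another is not robust (Theorem 7).
5. Identifying sorts never affects termination (Theorem 2). For example, $\mathsf{SET}$ still terminates when sets may be elements of sets.

Although equality is the channel of interference, it is the axiomatisations that derive *no* equalities which turn out to be fragile.

Our decomposition of traces uses the purification idea of Nelson and Oppen [9], and the question has a well-known counterpart in term rewriting [13]. We discuss both in Sec. 5. Longer proofs appear in the appendices.

## 2 Problem Statement

### 2.1 Interference between Unrelated Axioms

In the model of [5], a solver interleaves instantiations with case splits. A split assumes disjuncts of clauses that are not yet *verified*, that is, not yet known to be true. Below, $n$ is the size of the input. We use one axiom of $\mathsf{SET}$ repeatedly:

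$$\mathsf{Ext}:\quad \forall s_1,s_2.\,[\mathit{equal}(s_1,s_2)]\ \ \neg\mathit{equal}(s_1,s_2)\vee s_1=s_2 .$$

**Example 1.** Consider the axiom

$$\mathsf{Loop}:\quad \forall x,y.\,[d(x,y)]\ \ r(x,x)\wedge\big(r(x,y)\vee\forall z.\,[p(x,x,z)]\ p(x,y,s(z))\big).$$

It contains no equation, so when it runs alone, distinct classes of terms are never identified. If it is instantiated with equal $x$ and $y$, then $r(x,x)$ verifies the second clause at once, and the inner quantifier is never assumed. Hence every new $p$-atom has different first and second arguments, and matches no trigger. All matches therefore use input atoms, and there are at most $n+n^2$ instantiations.

Now add $\mathsf{SET}$, let $x,y$ range over sets, and take the input $d(a,b)$, $p(a,a,c)$, $\mathit{equal}(a,b)$. Instantiate $\mathsf{Loop}$ with $(a,b)$ and assume its inner quantifier. Then instantiate $\mathsf{Ext}$ and assume $a=b$. The inner quantifier now matches $c,\ s(c),\ s(s(c)),\dots$ without end.

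This trace is consistent, and it does not depend on unfair scheduling. The only other enabled set axiom is (equal-sets-intro), whose clauses are verified by $\mathit{equal}(a,b)$.

**Example 2.** The same device affects cost when there are no nested quantifiers:

$$\begin{aligned}\mathsf{Square}:\quad &\forall x,u,v,z,z'.\,[\mathit{next}(x,u,v),\ p(x,x,z),\ p(x,x,z')]\\ &\qquad r(u,u)\wedge\big(r(u,v)\vee p(u,v,g(z,z'))\big).\end{aligned}$$

As before, when this axiom runs alone no new $p$-atom matches a trigger. It thus makes at most $n^3$ instantiations. Next to $\mathsf{Ext}$ it can make doubly exponentially many (Theorem 5).

**Example 3.** Some restriction on shared symbols is unavoidable. Take

$$\forall x.\,[P(x),Q(x)]\ P(f(x))\wedge Q(g(x))\qquad\text{and}\qquad\forall x.\,[f(x),g(x)]\ f(x)=g(x).$$

The first terminates because each new class receives only one of $P$ and $Q$. The second terminates because it creates no class. Together they diverge from $P(a),Q(a)$.

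### 2.2 Objectives

These examples leave three questions. What must be proved about an axiomatisation so that the proof can be reused in a disjoint union? When does an ordinary termination proof already suffice? How much can the union cost?

## 3 An Open Semantics for E-matching

We restate the semantics of [5] on equivalence classes of terms, and then add one transition.

### 3.1 Preliminaries

Signatures are many-sorted and all symbols are uninterpreted. A *constant* is a nullary function symbol. Predicates have positive arity. An *atom* is an equation or a predicate application, and atoms never occur as arguments.

A *quantifier* has the form $\forall\vec x.[T_1]\dots[T_m]A$, with $\vec x$ non-empty. Its body $A$ is a conjunction of clauses whose disjuncts are literals or quantifiers. Each *trigger set* $T_i$ consists of non-variable terms and predicate atoms, and mentions all of $\vec x$. An *axiomatisation* is a finite set of closed quantifiers.

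### 3.2 E-graphs

**Definition 1 (E-graphs).** An *E-graph* consists of finitely many:

- sorted *classes*;
- *nodes* $f(\vec c)\to c$, with at most one node for each left side;
- *facts* $P(\vec c)$, $\neg P(\vec c)$ and $c\ne c'$, the last being symmetric.

It is *consistent* if it has neither complementary facts nor a fact $c\neq c$. Its *size* is the number of classes plus the total length of its nodes and facts.

A term over classes is *known* if the nodes evaluate it to a class. A predicate atom is known if it evaluates to a fact of either sign. An equation *holds* if its sides evaluate to the same class. Any other literal holds if it evaluates to a fact.

To *assert* a literal, first add a class and a node for each unknown subterm, bottom-up. Then add the fact or, for an equation, identify the two classes. Finally close under congruence: while two nodes have the same left side, identify their right sides. As usual for congruence closure, the result of asserting several literals does not depend on their order. We say that a class *contains* the earlier classes from which it arose, and we continue to use their names for it.

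The classes correspond to the equivalence classes of known non-Boolean terms in an E-interface of [5]. As in Example 1 of that paper, the terms of an assumed disequality count as known. Conversely, any E-graph can be described by ground literals, using a fresh constant for each class.

### 3.3 State Transitions

A *state* consists of an E-graph, the *current quantifiers*, the *current clauses*, and a *history* of instantiations. The history is read modulo the identifications made so far. Each copy of an inner quantifier counts as a separate quantifier. A clause is *verified* if one of its literals holds or one of its quantifiers is current.

**Definition 2 (Traces).** There are two kinds of step.

- **(inst)** Choose a current quantifier $q$ and an assignment $\sigma$ of classes to its variables. Some trigger set must be entirely known under $\sigma$, and $(q,\sigma)$ must not be in the history. Record $(q,\sigma)$. In the instantiated body, assert the unit clauses that are literals, and make the remaining unit quantifiers and clauses current.
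- **(split)** Choose a non-empty set of disjuncts of unverified current clauses. Assert the chosen literals and make the chosen quantifiers current.

A *trace* of an axiomatisation $W$ is a sequence of steps in which all E-graphs are consistent. It starts from an E-graph $G_0$, the *input*, with current quantifiers $W$, no clauses and an empty history.

An input may use any symbols and sorts. It is *pure* if it uses only those of $W$. We say that $W$ *terminates* if it has no infinite trace. Its *cost* $c_W(n)$ is the supremum of the numbers of (inst) steps in traces from inputs of size at most $n$.

The rules of [5] allow a trace to stop at an inconsistency but do not force it to. We consider only the consistent part, so termination in their sense implies termination in ours on the same inputs.

### 3.4 Open Traces and Combinations

An *input class* of a state is a class that contains a class of $G_0$.

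**Definition 3 (Robustness).** An *open trace* may also use the following step.

- **(merge)** Assert $c=d$ for two distinct input classes of the same sort.

An axiomatisation $W$ is *robust* if it has no infinite open trace. Its *open cost* $c^*_W(n)$ is defined like $c_W(n)$, over open traces.

Robustness implies termination, and $c_W\le c_W^*$. An open trace from an input of size $n\geq1$ has fewer than $n$ merge steps, and each split verifies a clause. An open trace is therefore finite exactly when it has finitely many (inst) steps.

**Definition 4 (Combinations).** Let $W_1,\dots,W_k$ have pairwise disjoint symbols and sorts, and let $\pi$ be any map from their sorts to sorts. Replacing each sort $s$ by $\pi(s)$ in $W_1\cup\dots\cup W_k$ gives a *combination* of $W_1,\dots,W_k$.

This covers every union of axiomatisations with disjoint symbols, whatever sorts they share. For $k=1$ it covers the identification of sorts within one axiomatisation. Constants hidden in $O(\cdot)$ below depend only on the axiomatisations.

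## 4 Composing Instantiation Termination Proofs

### 4.1 Separating the Components

A class created by one component is visible to another only after it has been identified with an input class. This suggests:

**Idea 1.** To each component, the activity of the others looks like a sequence of merge steps.

**Lemma 1 (Separation; Appx. A).** Let $U$ be a combination of $W_1,\dots,W_k$, and let $\tau$ be an open trace of $U$ from an input of size $n$.

- (a) There are open traces $\tau_i$ of $W_i$, from pure inputs of size $O(n)$, whose (inst) steps together are in bijection with those of $\tau$.
- (b) Suppose $\tau$ has no merge step but some $\tau_i$ has one. Then some $\tau_j$ identifies two distinct input classes before making any merge step.
- (c) Suppose $\tau$ has no merge step and $k=1$. Then $W_1$ has a trace, from an input of size $O(n)$, with as many (inst) steps as $\tau$.

Part (a) gives the next theorem. Its last sentence is the case $k=1$.

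**Theorem 1 (Robustness Composes).** Every combination $U$ of robust axiomatisations $W_1,\dots,W_k$ is robust, and
$$c^*_U(n)\le\textstyle\sum_i c^*_{W_i}(O(n)).$$
An axiomatisation is robust as soon as its open traces from pure inputs are finite.

*Remark.* Theorem 1 tolerates shared symbols that are *read-only*. By this we mean that every term or atom they head in a literal occurs in each trigger set of the enclosing quantifier. No consistent step adds a node or fact for such a symbol. We may therefore rename it apart and duplicate its nodes and facts in the input, and every open trace remains one.

Every trace remains a trace when sorts are identified. Part (c) gives the converse direction.

**Theorem 2 (Sorts Are Irrelevant).** Let $U$ be obtained from $W$ by identifying sorts. Then $U$ terminates if and only if $W$ does, and $c_U(n)\le c_W(O(n))$.

### 4.2 From Termination to Robustness

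We distinguish axiomatisations by whether they can derive equalities, and by how they use nested quantifiers.

*Merging axiomatisations.* An axiomatisation is *merging* if the set of its constant-free axioms has a trace, from a pure input, that identifies two distinct input classes. Any axiomatisation containing $\mathsf{Ext}$ is merging, as the input $\mathit{equal}(a,b)$ shows.

Suppose $a=b$ can be derived and the input contains $f(a)=c$ and $f(b)=d$ for a fresh $f$. Then $c=d$ follows by congruence, whatever the sort of $c$ and $d$.

**Idea 2.** An axiomatisation that can derive one equality can perform any merge step at any chosen moment.

**Lemma 2 (Simulation; Appx. A).** Let $V$ be merging and let $W$ be any axiomatisation, possibly $V$ itself. For each open trace of $W$ from an input of size $n$, there is a trace of $W\cup V$, from an input of size $O(n)$, with at least as many (inst) steps.

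Taking $V=W$ gives:

**Theorem 3 (Merging Axiomatisations).** A terminating, merging axiomatisation $W$ is robust, and $c^*_W(n)\le c_W(O(n))$.

The restriction to constant-free axioms in the definition of merging is needed (Appx. C.3).

*Trigger-guarded axiomatisations.* Call a literal a *guard* if it shares a clause with a quantifier. An axiomatisation is *trigger-guarded* if every guard is a predicate literal whose atom belongs to each trigger set of the immediately enclosing quantifier.

Axiomatisations without nested quantifiers are trigger-guarded. So is $\mathsf{SET}$: its three nested axioms have the form $\forall\vec s.[P(\vec s)]\,\neg P(\vec s)\vee\forall x\dots$, where $P$ is $\mathit{subset}$, $\mathit{disjoint}$ or $\mathit{isEmpty}$.

**Idea 3.** After a merge step, treat the current E-graph as a new input and rebuild the rest of the state.

This fails for $\mathsf{Loop}$, whose inner quantifier cannot be assumed again once $a=b$. It succeeds when guards cannot change their truth value.

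**Theorem 4 (Trigger-Guarded Axiomatisations; Appx. B).** Let $W$ be trigger-guarded. If $W$ has no infinite trace from a pure input, then $W$ is robust. If $c_W$ is polynomially bounded, then $c^*_W(n)\le2^{2^{O(n)}}$.

Theorem 1 of [5] states that $\mathsf{SET}$ has no infinite trace from any finite set of ground set-theory literals. Hence $\mathsf{SET}$ is robust. By our Theorem 1 it remains robust when the element sort and the set sort are identified, although the measure in [5] relies on their being distinct.

*Limits.* The bound in Theorem 4 cannot be improved, and no decidable condition captures all robust terminating axiomatisations.

**Theorem 5 (Lower Bounds; Appx. C).**

- (a) $\mathsf{Square}$ and $\mathsf{Ext}$ have no nested quantifiers and have costs at most $n^3$ and $n$. Their union has cost $2^{2^{\Theta(n)}}$.
- (b) Robustness is undecidable, even for single axioms that contain no equations or constants and are promised to have polynomial cost.

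### 4.3 Combination Theorems

**Theorem 6 (A Universal Test).** For an axiomatisation $W$ that shares no symbol with $\mathsf{SET}$, the following are equivalent:

1. $W$ is robust;
2. $W\cup\mathsf{SET}$ terminates;
3. $W\cup\{\mathsf{Ext}\}$ terminates.

*Proof.* Since $\mathsf{SET}$ is robust, (1) implies (2) by Theorem 1. Since $\mathsf{Ext}\in\mathsf{SET}$, (2) implies (3). By Lemma 2, (3) implies (1). ∎

To obtain a reusable termination proof, it is thus enough to carry it out with one extra axiom present.

**Theorem 7 (Termination of Combinations).** Let $U$ be a combination of terminating axiomatisations $W_1,\dots,W_k$.

- (a) If each $W_i$ is merging or trigger-guarded, then $U$ terminates. If each also has polynomial cost, then $c_U(n)\le 2^{2^{O(n)}}$. If each is merging and has polynomial cost, then $U$ has polynomial cost.
- (b) Suppose no $W_i$ contains a constant. Then $U$ fails to terminate if and only if some $W_i$ is merging and some $W_j$ is not robust. In particular, $U$ terminates whenever the union of every two components does.

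*Proof.* Part (a) follows from Theorems 1, 3 and 4.

For (b), suppose $W_i$ is merging and $W_j$ is not robust. Both properties survive the identification of sorts, so Lemma 2 gives an infinite trace of $U$. It also gives one of $W_i\cup W_j$, which accounts for the last sentence.

Conversely, if all components are robust, then $U$ terminates by Theorem 1. If none is merging, apply Lemma 1 to a trace of $U$. All axioms are constant-free, so by part (b) of that lemma no $\tau_i$ has a merge step. Each $\tau_i$ is then a trace of $W_i$, and hence finite. ∎

## 5 Related Work

Dross et al. [4] gave the first formal treatment of termination for axiomatisations with triggers. As far as we know, combination in the style of Nelson and Oppen appears there only as future work. Ge et al. [5] supply our semantics and the termination of $\mathsf{SET}$, and treat a single axiomatisation. Bansal et al. [2] use E-matching to decide local theory extensions, where locality bounds the instances needed. Suciu et al. [12] study termination of equality saturation, proving undecidability and giving a sufficient acyclicity condition. We know of no earlier result that combines arbitrary E-matching termination proofs.

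The closest result in automated deduction is due to Armando et al. [1]. They prove that termination of superposition is modular for theories that share no function symbols and are variable-inactive. Like ours, their argument rests on the principle behind the Nelson–Oppen method [9]: purified components exchange only equalities between finitely many shared terms. Lemma 1 adapts this principle to E-matching traces. Example 1 shows that it does not suffice here, because an equality that arrives late can do more than one given in the input.

In term rewriting, Toyama [13] showed that termination is not modular. Gramlich [7] and Ohlebusch [10] showed that termination in the presence of the two rules $G(x,y)\to x$ and $G(x,y)\to y$ is modular. Their work suggested the form of Theorem 6, in which $\mathsf{Ext}$ plays the part of those rules. The question of whether sorts matter is due to Zantema [14]. Erasing sorts can destroy termination of rewriting, in contrast with Theorem 2.

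Theorem 5(b) is a reduction from a theorem of Gogacz and Marcinkowski [6].

## 6 Conclusion and Future Work

In the model studied here, termination proofs for axiomatisations with disjoint symbols do not always compose. They do compose for merging and for trigger-guarded axiomatisations, and any proof can be made to compose by including one extensionality axiom.

Our examples concern the choices that the model allows, and we have not measured particular solvers. We leave open an exact criterion like Theorem 7(b) for axiomatisations with constants. Merge steps already account for a theory solver whose only effect is to equate input terms. Solvers that speculatively equate generated terms, or keep them across backtracking, as Sundance does [11], need a stronger notion than robustness.

## References

1. Armando, A., Bonacina, M.P., Ranise, S., Schulz, S.: New results on rewrite-based satisfiability procedures. ACM Trans. Comput. Log. 10(1) (2009)
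2. Bansal, K., Reynolds, A., King, T., Barrett, C., Wies, T.: Deciding local theory extensions via E-matching. In: CAV (2015)
3. Detlefs, D., Nelson, G., Saxe, J.B.: Simplify: a theorem prover for program checking. J. ACM 52(3) (2005)
4. Dross, C., Conchon, S., Kanig, J., Paskevich, A.: Adding decision procedures to SMT solvers using axioms with triggers. J. Autom. Reason. 56(4) (2016)
5. Ge, R., Garcia, R., Summers, A.J.: A formal model to prove instantiation termination for E-matching-based axiomatisations. In: IJCAR (2024). Extended version: arXiv:2404.18007
6. Gogacz, T., Marcinkowski, J.: All-instances termination of chase is undecidable. In: ICALP (2014)
7. Gramlich, B.: Generalized sufficient conditions for modular termination of rewriting. Appl. Algebra Eng. Commun. Comput. 5 (1994)
8. Leino, K.R.M., Pit-Claudel, C.: Trigger selection strategies to stabilize program verifiers. In: CAV (2016)
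9. Nelson, G., Oppen, D.C.: Simplification by cooperating decision procedures. ACM Trans. Program. Lang. Syst. 1(2) (1979)
10. Ohlebusch, E.: On the modularity of termination of term rewriting systems. Theor. Comput. Sci. 136(2) (1994)
11. Shah, A., et al.: Sundance: a simple SMT solver for program verification. arXiv:2611.05668 (2026)
12. Suciu, D., Wang, Y.R., Zhang, Y.: Semantic foundations of equality saturation. In: ICDT (2025)
13. Toyama, Y.: Counterexamples to termination for the direct sum of term rewriting systems. Inf. Process. Lett. 25(3) (1987)
14. Zantema, H.: Termination of term rewriting: interpretation and type elimination. J. Symb. Comput. 17(1) (1994)

## A Separation and Simulation

### A.1 Proof of Lemma 1

*The separated input.* Add a component $W_0$ with no axioms. Its signature has a private copy of each sort of the input $G_0$, and over these sorts the symbols of $G_0$ that do not occur in $U$. Extend $\pi$ by sending each copy to its original. Let $\Sigma'$ be the disjoint union of the signatures of $W_0,\dots,W_k$.

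Define an E-graph $G_0'$ over $\Sigma'$ as follows. It has a class $(c,s)$ of sort $s$ whenever $c$ is a class of $G_0$ of sort $\pi(s)$. Each node and predicate fact of $G_0$ has a unique well-sorted lift to these classes, and $G'_0$ contains these lifts. Disequality facts are dropped. The size of $G_0'$ is $O(n)$.

*The invariant.* We replay $\tau$ over $\Sigma'$. We maintain a map $h$ from the classes of the replay's graph $G'$ to those of the graph $G$ of $\tau$, sending sort $s$ to sort $\pi(s)$. Under $h$, the current quantifiers, clauses and history entries of the two states correspond bijectively. We say that $a'$ lies *above* $h(a')$. We also maintain:

- **(I1)** $h$ maps nodes to nodes and facts to facts. Every node and predicate fact of $G$ is an image.
- **(I2)** Two distinct classes with the same image are input classes of different sorts.
- **(I3)** $h$ maps the class containing $(c,s)$ to the class containing $c$.

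These hold initially with $h(c,s)=c$.

By (I2), $h$ is injective on each sort. By (I2) and (I3), above an input class lies exactly one class of each sort that $\pi$ maps to its sort, and these are all input classes. Above any other class lies at most one class.

A $\Sigma'$-term or predicate atom over $G'$ is known if and only if its image is known in $G$. This follows by induction on the term: a node or fact of $G$ with arguments $h(\vec c\,')$ has a lift by (I1), and the arguments of that lift are $\vec c\,'$ by injectivity.

*Each step can be lifted.* Consider an (inst) step with assignment $\sigma$. Each quantified variable $x$ is an argument of some symbol in the matched trigger set. Lifting the corresponding node or fact gives a class $\sigma'(x)$ above $\sigma(x)$ with the sort of $x$. By the previous paragraph, the trigger set is known under $\sigma'$. The lifted instance is not in the history, since its image is not.

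By (I1), a literal that holds in $G'$ has an image that holds in $G$. So the lift of an unverified clause is unverified, and splits lift too. For the same reason, $G'$ is consistent whenever $G$ is.

*Each step preserves the invariant.* We follow the elementary operations by which literals are asserted in $G$. Conditions (I1)–(I3) also make sense for the intermediate graphs, which need not be closed under congruence.

When a class and node are added for an unknown subterm, that subterm is unknown in $G'$ as well, and we do the same there. When a fact is added, we add its lift. Both operations preserve the invariant.

Suppose that distinct classes $a,b$ are identified. There are classes $a',b'$ of a common sort above them, in each of the three possible cases.

- For an equation asserted by (inst) or (split), take the values of the two lifted sides.
- For a congruence, lift the two nodes. By injectivity the lifts have the same left side. Take their right sides, whose identification is thus forced by congruence in $G'$.
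- For a merge step, take the input classes above $a$ and $b$ in component $0$.

Identify $a'$ and $b'$. If $a$ is not an input class, then $a'$ was the only class above it. The classes above the new class then correspond to those above $b$, so (I2) persists. The same holds if $b$ is not an input class. If both are input classes, we also identify the two input classes above them in each further sort, which restores (I2). Conditions (I1) and (I3) persist in all cases.

Call these further identifications, and those made for merge steps of $\tau$, *external*. Once $G$ is closed under congruence, so is $G'$: two nodes with the same left side have right sides with the same sort and the same image.

*Part (a).* Every identification made in $G'$ was asserted, external, or forced by congruence. So the new $G'$ is the result of asserting the lifted literals and the external equations. Since order is irrelevant, we may perform the lifted step first, and then perform as merge steps those external equations that do not yet hold. The intermediate graphs map homomorphically into $G'$ and so are consistent.

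The components of $\Sigma'$ share no sort or symbol, so steps and congruence closure act on each separately. Restricting the replay to component $i$ gives $\tau_i$.

*Part (b).* Consider the first external identification. Since $\tau$ has no merge step, it was prompted by a non-external identification of distinct input classes $a',b'$ in some component $j$. Nothing external precedes this, so the lifted step alone identifies $a'$ and $b'$. Finally $j\ne0$, because component $0$ does not change before the first external identification.

*Part (c).* For sorts $s\ne t$ with $\pi(s)=\pi(t)$, take a fresh unary symbol $\ell_{s,t}$. Add to $G'_0$ all nodes $\ell_{s,t}((c,s))\to(c,t)$. Each external identification now follows by congruence from that of $a'$ and $b'$.

The new nodes force nothing more. If $(c,s)$ and $(d,s)$ lie in one class, then so do $(c,t)$ and $(d,t)$, by (I3) and injectivity. The lifted steps therefore form a trace of $W_1$ from this enlarged input, whose size is still $O(n)$. ∎

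### A.2 Proof of Lemma 2

Fix a trace $\gamma$ witnessing that $V$ is merging. Let $K$ be its input, and let $\gamma$ end with the step that identifies the distinct classes $a,b$ of $K$. Neither $K$ nor the axioms used in $\gamma$ contain a constant.

Let $\tau$ be an open trace of $W$ from $G_0$. Write its merge steps as $c_1=d_1,\dots,c_m=d_m$, where $m\le n$ and the $c_j,d_j$ are classes of $G_0$. The new input is the disjoint union of $G_0$ and $m$ copies $K_j$ of $K$, together with nodes

$$f_j(a_j)\to c_j,\qquad f_j(b_j)\to d_j .$$

Here $f_j$ is fresh, and $a_j,b_j$ are the copies of $a,b$. This input has size $O(n)$. We perform the steps of $\tau$ on the part grown from $G_0$, replacing the $j$-th merge step by a run of $\gamma$ on $K_j$.

Every node in a part grown from some $K_j$ has an argument in that part, and no axiom mentions $f_j$. Hence the terms occurring in the quantifiers and clauses of $\tau$ are evaluated within the part grown from $G_0$. The terms occurring in those of the $j$-th run contain no constant, so they are evaluated within the part grown from $K_j$.

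Thus matches, and the verification of clauses, are as in $\tau$ and $\gamma$. Instances made in different parts have different assignments, so the history blocks none of them.

The $f_j$-nodes cause one identification: the last step of the $j$-th run identifies $c_j$ with $d_j$. This has exactly the effect of the merge step, and changes no other copy of $K$. Each part is consistent throughout, so the whole graph is consistent. ∎

## B Trigger-Guarded Axiomatisations

Call a class of a non-initial state *new* if it contains no class of the preceding state. The *volume* of an open trace is the number of classes of its input plus the number of new classes.

**Lemma 3 (Counting).** For every $W$ there is a constant $C$ with the following property. Suppose an open trace has input size $n$, volume $N$ and $m$ (inst) steps. Then it has at most $Cm$ new classes, its E-graphs have size at most $n+Cm$, and $m\le(N+2)^C$.

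*Proof.* Merge steps add nothing. Every other asserted literal belongs to an instance, and each instance has boundedly many literals of bounded size. Asserting a literal a second time adds nothing. This gives the first two claims.

Every class contains one of the $N$ classes counted by the volume. For each instantiation, choose such a name for the value of each variable. Two instantiations of the same current quantifier receive different tuples of names, since otherwise the history would block the later one.

So a current quantifier with $v$ variables is instantiated at most $N^v$ times. Each instance yields boundedly many quantifiers, all of smaller nesting depth. The last claim follows by induction on the depth. ∎

**Lemma 4 (Restart).** Let $W$ be trigger-guarded. Let $\rho$ be a segment without merge steps of an open trace $\tau$, and let $G$ be the E-graph at the start of $\rho$. Then $W$ has a trace from the input $G$ that passes through the same E-graphs as $\rho$, up to repetition.

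*Proof.* The atom of a guard is known when its clause is created, so either the guard or its complement then holds. By consistency, the guard keeps this truth value throughout $\tau$. In particular, the guards of a clause that is ever unverified never hold and are never chosen.

A quantifier, clause or history entry is described by its position in $W$ and the classes assigned to the variables in scope. Call two objects with the same description *twins*. Twins remain twins when classes are identified.

We build the new trace by reading $\tau$ from its beginning to the end of $\rho$. Before $\rho$, we read classes as their images in $G$, ignore merge steps, and keep the new graph equal to $G$. During $\rho$, we keep the two graphs equal. Throughout, every current quantifier, current clause and history entry of $\tau$ has a twin in the new state.

*An (inst) step.* Suppose the new history already contains a twin of the instance. Then we do nothing. The unit literals of the instance already hold in the new graph, so during $\rho$ the original graph does not change either. The quantifiers and clauses that the step makes current already have twins.

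Otherwise we instantiate a twin of the quantifier with the same assignment. This is enabled because known terms remain known. Before $\rho$, the unit literals already hold in $G$. During $\rho$, both graphs change in the same way.

*A (split) step.* We make the following choices in a single split, or do nothing if there are none.

- Suppose $\tau$ chooses a literal. Its clause then contains no quantifier. Before $\rho$, the literal already holds in $G$, and we omit it. During $\rho$ the graphs are equal, so a twin clause is unverified, and we choose the same literal from it.
- Suppose $\tau$ chooses a quantifier that has no current twin. We choose *all* quantifier disjuncts of a twin clause. This clause is unverified, for two reasons. Its guards do not hold, by the first paragraph. None of its quantifiers is current, because we only ever choose them all together.

Both kinds of step preserve the stated conditions. ∎

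**Proof of Theorem 4.** By Theorem 1, it suffices to consider an open trace from a pure input. Apply Lemma 4 to the segment after its last merge step, or to the whole trace if there is none. The resulting trace has a pure input, so it is finite. The open trace therefore has finite volume, and by Lemma 3 it is finite.

For the bound, cut any open trace with input size $n$ at its merge steps, into at most $n$ segments. Let $m_j$ be $n+2$ plus the number of (inst) steps in the first $j$ segments.

By Lemma 3, these segments have volume $O(m_j)$, and segment $j+1$ starts from a graph of size $O(m_j)$. By Lemmas 4 and 3, that segment has at most $C\cdot c_W(O(m_j))$ new classes.

If $c_W$ is polynomially bounded, the first $j+1$ segments thus have volume polynomial in $m_j$. Lemma 3 then gives $m_{j+1}\le m_j^{\,e}$ for a constant $e$. The open trace has at most $(n+2)^{e^n}=2^{2^{O(n)}}$ instantiations. ∎

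## C Lower Bounds

### C.1 Proof of Theorem 5(a)

The bound for $\mathsf{Square}$ was shown in Example 2. The axiom $\mathsf{Ext}$ is instantiated at most once per $\mathit{equal}$-fact of the input. The upper bound for the union follows from Theorems 4 and 1.

For the lower bound, take distinct classes $a_0,\dots,a_m,b_1,\dots,b_m,c,d$ and the facts

$$p(a_0,a_0,c),\qquad p(a_0,a_0,d),\qquad \mathit{next}(a_{i-1},a_i,b_i)\quad(1\le i\le m).$$

We describe an open trace of $\mathsf{Square}$ in $m$ rounds. Put $Z_0=\{c,d\}$. At the start of round $i$, the atom $p(a_{i-1},a_{i-1},z)$ is known for every $z\in Z_{i-1}$, and $a_i,b_i$ are distinct.

For all $z,z'\in Z_{i-1}$, instantiate with $(a_{i-1},a_i,b_i,z,z')$. The resulting clause is unverified, and we choose its disjunct $p(a_i,b_i,g(z,z'))$. Let $Z_i$ be the set of the new classes $g(z,z')$. End the round by merging $a_i$ and $b_i$, which causes no further identification.

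All facts are positive, so the trace is consistent. Since $|Z_i|=|Z_{i-1}|^2$, round $m$ has $2^{2^m}$ instantiations. The input has size $O(m)$. Lemma 2 with $V=\{\mathsf{Ext}\}$ completes the proof. ∎

### C.2 Proof of Theorem 5(b)

A *tuple-generating dependency* is a rule $B(\vec z)\to\exists\vec w.\,H(\vec z,\vec w)$. Here $B$ and $H$ are non-empty conjunctions of predicate atoms over variables, and $\vec z$ lists the variables of $B$.

A step of the *oblivious chase* takes a rule $\delta$ and an assignment $\sigma$ under which its body holds, where the pair $(\delta,\sigma)$ has not been used before. It adds the head, with fresh elements for $\vec w$. Gogacz and Marcinkowski [6] prove it undecidable whether, for a given finite set $R$ of rules, the oblivious chase terminates on every finite database.

Given $R$, replace each existential variable $w$ of a rule $\delta$ by a term $f_{\delta,w}(\vec z)$. Write $A^{u,v}$ for the result of giving every atom of $A$ the two additional first arguments $u,v$. With fresh predicates $d$ and $r$, define

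$$Q_\delta=\forall\vec z.\,[B^{x,x}]\ H^{x,y},\qquad \mathsf{Loop}_R=\forall x,y.\,[d(x,y)]\ \ r(x,x)\wedge\bigwedge_{\delta\in R}\big(r(x,y)\vee Q_\delta\big).$$

As in Example 1, every match in a trace of $\mathsf{Loop}_R$ uses only input facts. So this axiom has polynomial cost. We show that it is robust if and only if the chase terminates on every database.

Suppose the chase is infinite on a database $D$. Take the input consisting of $D^{a,a}$ and $d(a,b)$, for fresh $a,b$. Instantiate the outer quantifier, choose every $Q_\delta$, and merge $a$ and $b$. Each chase step can now be performed as an (inst) step, which gives an infinite open trace.

Conversely, take an infinite open trace and cut it after its last merge step. No classes are identified after the cut. Say that a pair $(\delta,\sigma)$ is *used* when, after the cut, a copy of $Q_\delta$ is instantiated with $\sigma$. All $d$-facts come from the input, so there are finitely many copies. Hence infinitely many different pairs are used.

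Only finitely many used pairs have a node $f_{\delta,w}(\sigma\vec z)\to c$ in the graph at the cut. Choose a moment by which all of these have been used. Let $D$ consist of the atoms over the predicates of $R$ that are known at that moment, with their first two arguments erased.

From then on, using a pair again adds no new erased atom. The first use of a pair has its body among the erased atoms, and creates fresh classes for its existential variables. It is therefore a step of the oblivious chase. So the chase is infinite on $D$. ∎

### C.3 Constants in Merging Axioms

Replace the inner body of $\mathsf{Loop}$ by $\mathit{stop}(e)\vee p(x,y,s(z))$, where $e$ is a constant. Add the axiom

$$\forall x,y.\,[\mathit{same}(x,y)]\ \ x=y\wedge\mathit{stop}(e).$$

Until the added axiom is instantiated, no classes are identified, and the bound of Example 1 applies. Afterwards $\mathit{stop}(e)$ verifies every inner clause, so no further class is created. By Lemma 3 the axiomatisation terminates, and it can clearly identify two input classes.

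It is not robust. From $d(a,b)$ and $p(a,a,c)$, assume the inner quantifier, merge $a$ and $b$, and always choose the $p$-disjunct. Theorem 3 would therefore be false if axioms with constants could witness that an axiomatisation is merging.
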